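# The Limits of Price Discrimination with Competing Bayesian Sellers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what public market segmentation can achieve when several sellers of one good compete in prices and each privately knows its cost. Costs are i.i.d. from an arbitrary bounded distribution, buyers have finitely many possible values, and sellers play a symmetric equilibrium. The model covers Bertrand competition as well as markets in which each buyer sees a random subset of the prices. We characterize all outcomes of finite segmentations, both as flows in a network with gains and by a family of martingale inequalities. This takes the theory of Bergemann, Brooks and Morris (2015) and of Deng, Li, Tang and Zhang (2026) from monopoly to oligopoly. With finitely many costs, we obtain a polynomial-time algorithm that exactly maximizes any linear combination of seller and buyer surplus in which the latter has nonnegative weight. The rest of the welfare region can have a curved boundary, and we approximate it to any additive accuracy. Finally, competing sellers can lose from segmentation, which a monopolist never does. We prove that every cost type keeps at least half of its unsegmented profit. Under Bertrand competition, one half is the exact constant for every number $k\ge2$ of sellers.

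JEL Classification: D43, D82, D83, L13.

Keywords: Price discrimination, Bertrand competition, information design, extremal markets.

## 1 Introduction

Data about buyers splits a market into *segments*, and sellers can post a different price in each. For a monopolist with a known cost, Bergemann, Brooks and Morris (2015, henceforth BBM) found all pairs of seller and buyer surplus that can result. They form a triangle: buyers get at least zero, total surplus is at most the efficient surplus, and the seller gets at least its profit without segmentation. The last constraint holds because a monopolist is free to ignore the data.

A seller with rivals can also ignore the data, but its rivals will use them. Suppose two sellers independently draw costs $0$, $1$, $4$ with probabilities $\frac12,\frac14,\frac14$. Two thirds of the buyers have value $4$, and one third have value $2$. Without segmentation, the sellers together earn $60/48$ in equilibrium. Sellers of cost $1$ aim at the high-value buyers, which lets sellers of cost $0$ charge as much as $2$. Now move half of the low-value buyers to a segment of their own. Sellers of cost $1$ start to compete for them, and total profit falls to $59/48$. Segmentation thus changes how hard sellers compete, and choosing it is a problem of information design in a game.

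**The model: from one Bayesian seller to many.** Deng, Li, Tang and Zhang (2026, henceforth DLTZ) let the monopolist's cost be random and private. They show that the BBM triangle gives way to a projection of a polynomial-size flow polytope. We ask their question for $k\ge2$ such sellers of the same good. Each seller sees the segment and its own cost, and each buyer takes the lowest price she sees.

If buyers see all prices, each segment is the Bertrand game of Hansen (1988) and Spulber (1995). Private costs are what make the question interesting there, since a common known cost would drive prices to cost in every segment. We also allow buyers to see only a random number of prices, as in Varian (1980) and Burdett and Judd (1983). Throughout, values are finite in number, costs are i.i.d. and bounded, segmentations are public and finite, and equilibria are symmetric.

### 1.1 Results and Techniques

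**Coordinates for competition.** A monopolist's optimal prices lie among the buyers' values, and the markets in which a given list of prices is optimal form a polytope. The analysis of DLTZ starts from these facts. Under competition, prices fill intervals between the values, and the demand a seller faces depends on how its rivals react to the segment.

We therefore record, for each buyer, her value and her *cutoff*, the highest type of seller that offers her an acceptable price. The joint distribution of values and cutoffs is the *outcome*. It determines the profit of every cost type and the buyer surplus. We map each value–cutoff pair to two numbers, a *level* $x$ and a *virtual value* $\varphi$. In these coordinates, the equilibrium conditions of the oligopoly take the form of the optimality conditions of a monopolist.

A buyer's level depends on her cutoff, so the designer moves both coordinates at once. Solving one monopoly instance is therefore not enough. We need to know every feasible joint distribution.

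**Theorem 1** (Informal version of Theorem 4). *A finitely supported outcome with the right distribution of values arises from a segmentation iff it supports a flow in an explicit network with gains. Equivalently, $\mathbb E[(\varphi-T)\mathbf 1\{T\le x\}]\ge0$ for every martingale $T$ that runs in order of increasing cutoff.*

**Optimal segmentations.** Sellers randomize, so even finitely many costs give a continuum of cutoffs. We show that a segmentation can be rounded to polynomially many cutoffs without changing any type's profit or lowering the buyer surplus. The rounded segments are still in exact equilibrium.

**Theorem 2** (Informal version of Theorems 5 and 6). *With finitely many costs, a segmentation maximizing $\alpha\cdot(\text{seller surplus})+\beta\cdot(\text{buyer surplus})$ can be computed exactly in polynomial time, for any $\alpha\in\mathbb R$ and $\beta\ge0$. For any bounded cost distribution and values in $(0,1]$, the whole welfare region is within $\varepsilon$ of a projection of a polytope of size polynomial in the number of values, $k$ and $1/\varepsilon$.*

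No polytope gives the whole region in general. It already has a curved boundary with two sellers, two costs and two values (Proposition 2).

**How much sellers can lose.** The example above violates the BBM bound on profit. The following bound replaces it.

**Theorem 3** (Informal version of Theorem 7). *Under every segmentation, every cost type earns at least half of its profit in the unsegmented market. Under Bertrand competition with any $k\ge2$, segmentation can bring total profit arbitrarily close to half of its unsegmented level without lowering social welfare.*

### 1.2 Further Related Work

The closest work is DLTZ. We take from them the plan of decomposing markets into extremal ones, encoding these as paths in a network with multiplicative factors, and recovering a segmentation by removing paths. Extremal markets originate with BBM. Arieli et al. (2024) study a monopolist with an unknown cost under a regret criterion.

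Bergemann, Heumann and Wang (2026) find the consumer-optimal segmentation for a monopolist who also screens by quality. In monopoly coordinates, constant martingales in Theorem 4 correspond to their majorization constraint, and Lemma 4 is a counterpart of their uniform segmentations. All of these papers have one seller.

That discrimination can lower the profit of competing sellers is well known for differentiated goods (Thisse and Vives, 1988; Corts, 1998). Elliott et al. (2026) and Bergemann, Brooks and Morris (2024) study information design for sellers of heterogeneous goods. In our model the designer cannot observe or reveal costs, and the sellers' uncertainty about each other's costs stays fixed.

Bergemann, Brooks and Morris (2021), Shi and Zhang (2020) and Tekdir (2026) study information about which buyers are captive, with known costs. Our segments carry information about values. We know of no earlier characterization of segmentation outcomes for sellers who compete with private costs.

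Two of our arguments resemble known ones. The greedy step in Lemma 3 is similar to the shadow construction of Beiglböck and Juillet (2016). The first step in the proof of Theorem 7 is similar to the value-covering argument of Hartline, Hoy and Taggart (2014).

## 2 Preliminary

Buyers have values in $\mathcal V=\{v_1<\dots<v_n\}\subset(0,\infty)$. A *market* is a nonzero finite measure on $\mathcal V$. We write $f_i$ for the mass at $v_i$, and $F(p)$ for the mass of values at least $p$. A *segmentation* of the aggregate market $F^*$ is a finite sum $F^*=\sum_dF_d$ of markets. Segment weights are absorbed into the masses.

**The pricing game.** There are $k\ge2$ sellers. Their unit costs are i.i.d. with distribution function $G$, whose support is a bounded subset of $[0,\infty)$. Each seller observes its own cost and posts a real price in each segment.

Each buyer sees the prices of a uniformly random set of $N$ sellers. Here $N\in\{1,\dots,k\}$ is independent of values, segments and costs, and $\Pr[N\ge2]>0$. She buys one unit at the lowest price she sees if it is at most her value, and she breaks ties uniformly. *Bertrand competition* is the case $N=k$.

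If each rival undercuts a seller with probability $u$ and there are no ties, that seller has a given buyer's best offer with probability
$$A(u)=\tfrac1k\,\mathbb E\big[N(1-u)^{N-1}\big].$$
The function $A$ is continuous and strictly decreasing on $[0,1]$. Under Bertrand competition, $A(u)=(1-u)^{k-1}$.

Profits add across segments, so each segment is a separate game. An *equilibrium* is a symmetric Bayes–Nash equilibrium in mixed strategies. For any real $c$, let $U_F(c)$ be the supremum of the expected profit that a seller of cost $c$ can earn in market $F$ against equilibrium play.

**Types.** Let
$$\Gamma=\{(\theta,u)\in\mathbb R\times[0,1]:G(\theta-)\le u\le G(\theta)\}.$$
A *type* $\tau=(\theta,u)\in\Gamma$ consists of a cost and a rank. At an atom of $G$, the rank represents the seller's randomization. The coordinatewise order on $\Gamma$ is total, and $\theta+u$ is an increasing homeomorphism from $\Gamma$ onto $\mathbb R$. Define
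$$a(\theta)=\int_0^\theta A(G(c))\,dc,\qquad \ell_\tau(p)=a(\theta)+A(u)(p-\theta).$$

Let $\bar c=\sup\{c:A(G(c))>0\}$. This is the largest possible cost if $A(1)=0$, and $\infty$ otherwise. The function $a$ is strictly increasing up to $\bar c$. The *efficient cutoff* for value $v$ is
$$\bar\tau(v)=(v,G(v-))\ \text{ if }v\le\bar c,\qquad \bar\tau(v)=(\bar c,1)\ \text{ otherwise}.$$
It is nondecreasing in $v$. Put $\Gamma_v=\{\tau\in\Gamma:\tau\le\bar\tau(v)\}$.

**Lemma 1.**

- (a) $\ell_\tau(p)\ge a(p)$ for all $\tau$ and $p$.
- (b) If $\tau=(\theta,u)\le\tau'=(\theta',u')$ and $p\ge\theta'$, then $\ell_\tau(p)\ge\ell_{\tau'}(p)$. The inequality is strict if $u<u'$ and $p>\theta'$.
- (c) On $\Gamma_v$, the function $\tau\mapsto\ell_\tau(v)-a(\theta)$ is continuous and strictly decreases from $\infty$ to $0$.

**Points and outcomes.** A *point* is a pair $e=(v,\tau)$ with $v\in\mathcal V$ and *cutoff* $\tau=(\theta,u)\in\Gamma_v$. Its *level* and *virtual value* are
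$$x_e=\ell_\tau(v),\qquad \varphi_e=a(\theta).$$
We have $x_e\ge\varphi_e$, with equality iff $\tau=\bar\tau(v)$. In that case we call $e$ a *root*. For a monopolist one would have $A\equiv1$. Then $x_e$ would be the buyer's value, and $\varphi_e$ the highest cost at which she is served, which is her ironed virtual value (Myerson, 1981).

An *outcome* is a finitely supported nonnegative measure $\mu$ on points. Its profit function, seller surplus, social welfare and buyer surplus are
$$U_\mu(c)=\sum_e\mu_e\,(\varphi_e-a(c))^+,\qquad \mathsf{SS}(\mu)=k\int U_\mu\,dG,$$
$$\mathsf{SW}(\mu)=\sum_e\mu_e\,k\int_0^{u_e}\big(v_e-G^{-1}(r)\big)A(r)\,dr,\qquad \mathsf{BS}=\mathsf{SW}-\mathsf{SS}.$$
Here $G^{-1}$ is the quantile function. All four are linear in $\mu$. The integrand in $\mathsf{SW}$ is nonnegative, so raising a cutoff never lowers welfare.

## 3 Equilibria and Extremal Markets

### 3.1 Equilibrium Cutoffs

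We first solve the game in one market $F$. Discard the values of mass zero and relabel the rest as $v_1<\dots<v_n$. Given cutoffs $\tau_i=(\theta_i,u_i)\in\Gamma_{v_i}$, let $x_i$ and $\varphi_i$ be the coordinates of $(v_i,\tau_i)$. Define the *slacks*
$$S_i=\sum_{j\ge i}f_j(\varphi_j-x_i).$$

**Proposition 1** (Equilibrium).

- (a) Exactly one vector $\tau_1\le\dots\le\tau_n$ with $\tau_i\in\Gamma_{v_i}$ satisfies
$$S_i\ge0\ \text{ for all }i,\qquad S_i=0\ \text{ if }i=1\text{ or }\tau_{i-1}<\tau_i.\tag{1}$$
- (b) Let $\mu_F=\sum_if_i\delta_{(v_i,\tau_i)}$. An equilibrium exists. In every equilibrium, $U_F=U_{\mu_F}$ and social welfare is $\mathsf{SW}(\mu_F)$. Almost surely, sellers with cost below $\theta_i$ post at most $v_i$, and sellers with cost above $\theta_i$ post more.
- (c) Let $Q_F(c)=\sum_if_i\mathbf 1\{c<\theta_i\}$. For almost every $c<\min\{v_n,\bar c\}$ there is a price $p_F(c)>c$ with $F(p_F(c))=Q_F(c)$ and
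$$U_F(c)\ge(p-c)F(p)A(G(c))\quad\text{for all }p\in[c,p_F(c)],$$
with equality at $p=p_F(c)$.

The slack $S_i$ is what a seller of cost $\theta_i$ would lose by posting $v_i$. If the loss is positive, equilibrium prices jump over $v_i$, and $v_i$ shares its cutoff with $v_{i-1}$.

The outcome of a segmentation is $\sum_d\mu_{F_d}$. We call an outcome *achievable* if it has this form. The market being segmented is then its marginal on $\mathcal V$. By (b), payoffs do not depend on which equilibrium is played.

In the opening example, $a(1)=\frac12$, $a(2)=\frac34$ and $a(4)=\frac54$. Without segmentation, value $2$ has cutoff $(1,\frac12)$. After segmentation, its cutoff is $(0,\frac12)$ in the mixed segment and $(2,\frac34)$ in the other. So $(U(0),U(1))$ moves from $(1,\frac12)$ to $(\frac{23}{24},\frac{13}{24})$.

### 3.2 Extremal Markets

**Definition 1.** For points $d$ and $e$, write $d\to e$ if $\tau_d\ge\tau_e$ and $x_d>x_e>\varphi_e$. A *chain* is a sequence $e_0\to\dots\to e_L$, with $L\ge0$, in which $e_0$ is a root. Write $x_l,\varphi_l$ for the coordinates of $e_l$. Choose $q_0=\mu_0>0$ and define $\mu_l$ and $q_l$ by
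$$\mu_l(x_l-\varphi_l)=q_{l-1}(x_{l-1}-x_l),\qquad q_l=q_{l-1}+\mu_l.\tag{2}$$
The market with mass $\mu_l$ at the value of $e_l$ is an *extremal market*, of *size* $q_L$ and *level* $x_L$.

**Lemma 2.** *If $d\to e$, then $v_d>v_e$. The outcome of an extremal market is $\sum_l\mu_l\delta_{e_l}$, and*
$$q_lx_l=\sum_{j\le l}\mu_j\varphi_j\quad\text{for every }l.\tag{3}$$

By (2), the mass that can be appended at a point $e$, whose cutoff is no higher than those already present, depends on an extremal market only through its size and level. We summarize a finite family of extremal markets by its *capacity*
$$K(t)=\sum\text{size}\cdot(\text{level}-t)^+.$$
If $\mu$ is the outcome of the family, then (3) gives
$$K(t)\ge\sum_d\mu_d(\varphi_d-t).\tag{4}$$

**Lemma 3** (Extension). *Let a family of extremal markets have outcome $\mu$ and capacity $K$. Let $e$ be a point whose cutoff is at most every cutoff in $\mu$, and let $w>0$ satisfy $w(x_e-\varphi_e)\le K(x_e)$. Then $\mu+w\delta_e$ is the outcome of a family of extremal markets. For some $b\ge x_e$, the capacity $K'$ of this family is affine on $[x_e,b]$ and satisfies*
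$$K'(t)=K(t)+w(\varphi_e-t)\mathbf 1\{t\le x_e\}\quad\text{for }t\notin(x_e,b).$$

Repeated extension shows that the equalities in (1) can be dropped once the market may be segmented.

**Lemma 4.** *Consider a finite list of points with nondecreasing cutoffs and masses $\mu_i>0$. If $\sum_{j\ge i}\mu_j(\varphi_j-x_i)\ge0$ for every $i$, then the list is the outcome of a family of extremal markets.*

**Corollary 1.**

- (a) Every achievable outcome is achieved by a segmentation into extremal markets.
- (b) Let $\rho:\Gamma\to\Gamma$ be nondecreasing with $\rho(\tau)\ge\tau$. Moving each point $(v,\tau)$ to $(v,\min\{\rho(\tau),\bar\tau(v)\})$ preserves achievability.
- (c) Under Bertrand competition with a fixed $G$, every joint distribution of values and cutoffs that is achievable with $k+1$ sellers is achievable with $k\ge2$ sellers.

## 4 Achievability by Flows and Martingales

The following theorem is our main characterization. It holds for any bounded cost distribution, with or without atoms.

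**Theorem 4.** *Let $\mu$ be an outcome carried by distinct points $1,\dots,J$, some of which may have mass zero. Number them by increasing cutoff, breaking ties by increasing value. The following are equivalent.*

1. *$\mu$ is achievable.*
2. *There are numbers $y_{de}\ge0$, one for each arc $d\to e$, such that for every point $e$,*
$$\sum_{d:\,d\to e}y_{de}(x_d-x_e)=\mu_e(x_e-\varphi_e),\qquad \sum_{e':\,e\to e'}y_{ee'}\le\mu_e+\sum_{d:\,d\to e}y_{de}.\tag{5}$$
3. *For every real-valued martingale $T_1,\dots,T_J$,*
$$\sum_{e=1}^J\mu_e\,\mathbb E\big[(\varphi_e-T_e)\mathbf 1\{T_e\le x_e\}\big]\ge0.\tag{6}$$

*From a solution of (5) one can construct a segmentation with outcome $\mu$ and $O(J^2)$ extremal segments. For rational data this takes polynomial time.*

The flow $y_{de}$ is the mass of buyers above $e$ in the segments whose chains use the arc $d\to e$. The equation in (5) sums (2) over these segments. The inequality says that a segment may end at $e$ or continue to lower values. Along an arc, flow is multiplied by the gain $(x_d-\varphi_e)/(x_e-\varphi_e)$.

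Condition (6) has no auxiliary flow variables. The proof also gives a one-pass test: add the points in the order $J,J-1,\dots,1$ using Lemma 3. This either builds a segmentation or produces a martingale that violates (6).

## 5 Optimal Segmentations

For a finite set $E$ of points, let $\mathcal P(E)$ be the set of nonnegative $(\mu,y)$ on $E$ that satisfy (5) and have value marginal $F^*$. This polytope has $O(|E|^2)$ variables and, besides nonnegativity, $O(|E|+n)$ constraints. By Theorem 4, it describes exactly the outcomes of segmentations of $F^*$ that are carried by $E$. It remains to choose $E$.

Suppose first that $G$ is supported on atoms $c_1<\dots<c_m$. Let $E^\circ$ consist of the roots and the points $(v,(c_j,G(c_j)))$ with $c_j<v$. It has at most $n(m+1)$ elements.

**Theorem 5.** *Suppose $G$ is supported on $m$ atoms. For any numbers $\pi_1,\dots,\pi_m$ and $B$, the following are equivalent.*

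- *Some segmentation of $F^*$ gives profit $\pi_j$ to cost $c_j$ for every $j$, and buyer surplus at least $B$.*
- *Some $(\mu,y)\in\mathcal P(E^\circ)$ has $U_\mu(c_j)=\pi_j$ for every $j$, and $\mathsf{BS}(\mu)\ge B$.*

*For rational data, including weights $\alpha$ and $\beta\ge0$, a segmentation maximizing $\alpha\,\mathsf{SS}+\beta\,\mathsf{BS}$ can be computed exactly in time polynomial in $k$ and the input length.*

This covers the buyer-optimal segmentation, the Pareto frontier, and the segmentation that is worst for sellers. For other objectives and other cost distributions we use a grid.

**Theorem 6.** *Let $F^*$ have total mass $1$, let $v_n\le1$, and let $0<\varepsilon\le1$. For any bounded $G$, there is an explicit set $E_\varepsilon$ of $O(nk/\varepsilon)$ points with the following property. Every pair $(\mathsf{SS},\mathsf{BS})$ arising from $\mathcal P(E_\varepsilon)$ is achieved by a segmentation of $F^*$. Every pair achieved by a segmentation of $F^*$ is within $\varepsilon$ of such a pair in each coordinate.*

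For a monopolist with finitely many costs, the theorem of DLTZ implies that the welfare region is a polygon. This fails under competition.

**Proposition 2.** *Let two Bertrand sellers have costs uniform on $\{0,1\}$, and let values be uniform on $\{\frac12,1\}$. For $M\in(0,\frac12]$, the least social welfare of a segmentation with seller surplus $\frac38-\frac M4$ is*
$$\frac9{16}+\frac M8-\frac{M}{2(1+2M)^2}.$$
*In particular, the welfare region is not a polygon.*

## 6 A Tight Bound on Seller Surplus

Revealing all values puts every buyer at a root, so it maximizes social welfare and the profit of every type. We now find the limit in the other direction. Let $\mathsf{SS}^*$ be the seller surplus without segmentation.

**Theorem 7.**

- *(a) For every segmentation $F^*=\sum_dF_d$ and every cost $c$,*
$$\sum_dU_{F_d}(c)\ge\tfrac12U_{F^*}(c).$$
*In particular, $\mathsf{SS}\ge\frac12\mathsf{SS}^*$.*
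- *(b) Fix $k\ge2$ and any distribution of $N$ with $\Pr[N=1]=0$. For every $\varepsilon>0$ there are a finitely supported $G$, a market $F^*$ with $\mathsf{SS}^*>0$, and a segmentation with $\mathsf{SS}\le(\frac12+\varepsilon)\mathsf{SS}^*$ that does not lower social welfare.*

The idea of (a) is to compare a type's price in each segment with its price $p^*$ in the aggregate market. Where it charges more than $p^*$, it could deviate to $p^*$, and this protects its own profit. Where it charges less, it serves more buyers, and by the envelope formula this raises the profit of all lower costs. The two cases combine into one differential inequality.

For (b), we repeat the effect in the opening example at many scales. Since welfare does not fall, buyers gain at least as much as sellers lose.

## References

- I. Arieli, Y. Babichenko, O. Madmon and M. Tennenholtz (2024). Robust price discrimination. arXiv:2401.16942.
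- M. Beiglböck and N. Juillet (2016). On a problem of optimal transport under marginal martingale constraints. *Annals of Probability* 44.
- D. Bergemann, B. Brooks and S. Morris (2015). The limits of price discrimination. *American Economic Review* 105.
- D. Bergemann, B. Brooks and S. Morris (2021). Search, information, and prices. *Journal of Political Economy* 129.
- D. Bergemann, B. Brooks and S. Morris (2024). On the alignment of consumer surplus and total surplus under competitive price discrimination. Cowles Foundation Discussion Paper 2373R1.
- D. Bergemann, T. Heumann and M. C. Wang (2026). Screening and segmenting: A consumer surplus perspective. arXiv:2401.12366.
- K. Burdett and K. Judd (1983). Equilibrium price dispersion. *Econometrica* 51.
- K. Corts (1998). Third-degree price discrimination in oligopoly: All-out competition and strategic commitment. *RAND Journal of Economics* 29.
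- Y. Deng, Y. Li, W. Tang and H. Zhang (2026). The limits of price discrimination with a Bayesian seller. arXiv:2607.12615.
- M. Elliott, A. Galeotti, A. Koh and W. Li (2026). Market segmentation through information. *Review of Economic Studies*.
- R. Hansen (1988). Auctions with endogenous quantity. *RAND Journal of Economics* 19.
- J. Hartline, D. Hoy and S. Taggart (2014). Price of anarchy for auction revenue. *ACM EC*.
- R. Myerson (1981). Optimal auction design. *Mathematics of Operations Research* 6.
- X. Shi and J. Zhang (2020). Welfare of price discrimination and market segmentation in duopoly. University of Toronto Working Paper 682.
- D. Spulber (1995). Bertrand competition when rivals' costs are unknown. *Journal of Industrial Economics* 43.
- I. Tekdir (2026). The welfare limits of market segmentation with captive consumers. arXiv:2610.39139.
- J.-F. Thisse and X. Vives (1988). On the strategic choice of spatial price policy. *American Economic Review* 78.
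- H. Varian (1980). A model of sales. *American Economic Review* 70.

## A Missing Proofs in Section 2

**Proof of Lemma 1.** The function $a$ is concave. Its one-sided derivatives at $\theta$ are $A(G(\theta-))$ and $A(G(\theta))$, and $A(u)$ lies between them. So $\ell_\tau$ is a supporting line, which is (a).

For (b), part (a) gives $\ell_\tau(\theta')\ge a(\theta')=\ell_{\tau'}(\theta')$. The slopes satisfy $A(u)\ge A(u')$, strictly if $u<u'$.

For (c), the function equals $A(u)(v-\theta)$. It vanishes at $\bar\tau(v)$ and tends to $\infty$ as $\theta\to-\infty$. Below $\bar\tau(v)$ both factors are positive and nonincreasing, and one of them strictly decreases whenever $\tau$ increases. ∎

## B Missing Proofs in Section 3

**Proof of Proposition 1.**

*Step 1: system (1) has a solution.* We assign cutoffs in blocks, from the top. Suppose $\tau_j$ is fixed for $j>i$, starting with $i=n$. For $h\le i$ and $\tau=(\theta,u)\in\Gamma_{v_h}$, let
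$$s_h(\tau)=\sum_{j>i}f_j\big(\varphi_j-\ell_\tau(v_h)\big)-\sum_{h\le j\le i}f_j\big(\ell_\tau(v_h)-a(\theta)\big).$$
This is the slack $S_h$ when $\tau_h=\dots=\tau_i=\tau$. By Lemma 1, $s_h$ is continuous and strictly increasing, and it tends to $-\infty$ as $\theta\to-\infty$.

We maintain that each $s_h$ has a zero $\sigma_h\in\Gamma_{v_h}$, with $\sigma_h\le\tau_{i+1}$ if $i<n$. Initially $\sigma_h=\bar\tau(v_h)$.

Choose $h$ with the largest $\sigma_h$, and set $\tau_h=\dots=\tau_i=\sigma_h$. Then $S_h=0$, and $S_j=s_j(\sigma_h)\ge0$ for $h<j\le i$. Continue with $h-1$ in place of $i$. To check the invariant, take $g<h$.

- If $\sigma_h\in\Gamma_{v_g}$, the new function $s_g$ agrees with the old one at $\sigma_h$, so it is nonnegative there.
- Otherwise $\bar\tau(v_g)<\sigma_h$. At $\tau=\bar\tau(v_g)$ we have $\ell_\tau(v_g)=a(\theta)\le\varphi_j$ for all $j\ge h$, so the new $s_g$ is nonnegative there.

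In both cases the required zero exists. The resulting vector satisfies (1), because the first index of every block has zero slack.

*Step 2: the solution is unique.* Take two different solutions $\tau$ and $\tau'$. Let $i$ be the largest index at which they differ, say $\tau'_i<\tau_i$. Let $h$ be the least index with $\tau_h=\tau_i$, so that $S_h=0$. Then $\tau'_j\le\tau_j$ for all $j\ge h$, strictly for $j=h$. By Lemma 1, $\varphi'_j-x'_h\le\varphi_j-x_h$ for all $j\ge h$, strictly for $j=h$. Hence $S'_h<0$, a contradiction.

*Step 3: an equilibrium exists.* The inequality $S_n\ge0$ forces $\tau_n=\bar\tau(v_n)$. So $\theta_n=\hat c$, where $\hat c=\min\{v_n,\bar c\}$. Let
$$z_i=\frac1{F(v_i)}\sum_{j\ge i}f_j\varphi_j.$$
These numbers are nondecreasing, and $x_i\le z_i\le a(\hat c)$. Moreover $z_i=x_i$ if $i=1$ or $\tau_{i-1}<\tau_i$.

A seller of cost $c$ draws $r$ uniformly from $[G(c-),G(c)]$ and so obtains a type $t=(c,r)$. The rank $r$ is uniform on $[0,1]$, and we ignore the null event $r=1$. If $t>\tau_n$, the seller posts $p(t)=c$. Otherwise, let $i$ be the least index with $t\le\tau_i$, and let $p(t)$ solve
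$$\ell_t(p(t))=z_i.$$
In this case Lemma 1 gives $\ell_t(v_i)\ge x_i=z_i$ and $\ell_t(\hat c)\ge z_i\ge a(c)$. Hence $c\le p(t)\le\min\{v_i,\hat c\}$. If $c<\hat c$, then $z_i>a(c)$, and so $p(t)>c$.

Types with $c\ge\hat c$ post their cost and earn $0=U_{\mu_F}(c)$. Take a type $t$ with $c<\hat c$. Almost surely $r<G(\hat c-)$, and then $\ell_t(\hat c)>a(\hat c)$ by Lemma 1(b). Thus $p(t)<\hat c$. If $t'$ has a higher rank and a cost below $\hat c$, then
$$\ell_t(p(t'))>\ell_{t'}(p(t'))\ge z_i.$$
So $t$ strictly undercuts every type of higher rank. It therefore earns at least
$$(p(t)-c)F(v_i)A(r)=F(v_i)(z_i-a(c))=U_{\mu_F}(c).$$

No price earns more. It suffices to consider $p\in(v_{i-1},v_i]$ for some $i$, where $v_0=0$. Put $\tau_0=\min\{\tau_1,(0,0)\}$. Let $\sigma$ be the least type in $[\tau_{i-1},\tau_i]$ with $\ell_\sigma(p)\le z_i$. It exists because $\tau_i$ qualifies.

Every rival of type $t'<\sigma$ posts less than $p$. Indeed, either $i>1$ and $t'\le\tau_{i-1}$, so that $p(t')\le v_{i-1}$, or else $\ell_{t'}(p)>z_i=\ell_{t'}(p(t'))$. Hence a seller of cost $c\le p$ earns from $p$ at most
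$$F(v_i)\big(\ell_\sigma(p)-\ell_\sigma(c)\big)\le F(v_i)(z_i-a(c))\le U_{\mu_F}(c).$$

*Step 4: the structure of an arbitrary equilibrium.* Let $(C,P)$ be a seller's cost and price, and let $H$ be the distribution function of $P$. Put
$$D(p)=F(p)A(H(p-)).$$
This function is nonincreasing and left-continuous, hence upper semicontinuous. Price $p$ sells at most $D(p)$, and strictly less if $p$ is an atom of $H$ with $F(p)>0$. Every lower price sells at least $D(p)$. Therefore
$$U_F(c)=\max_{p\ge c}\,(p-c)D(p),$$
and $U_F$ is convex.

Let $c^\dagger=\sup\{p:D(p)>0\}\le v_n$. Then $U_F(c)>0$ iff $c<c^\dagger$. For such $c$, the set $\mathcal M(c)$ of maximizers is a compact subset of $(c,c^\dagger]$. We record three facts.

(i) Almost surely on $\{C<c^\dagger\}$, the price $P$ lies in $\mathcal M(C)$ and is not an atom of $H$. Almost surely, $P\ge c^\dagger$ if $C=c^\dagger$, and $P>c^\dagger$ if $C>c^\dagger$. Otherwise these sellers would sell a positive quantity at a loss. In particular, $H$ has no atom below $c^\dagger$.

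(ii) If $c<c'<c^\dagger$, $p\in\mathcal M(c)$ and $p'\in\mathcal M(c')$, then $p\le p'$. Adding the two optimality inequalities gives $D(p)\ge D(p')$. If $p>p'$, then $p$ would be strictly better than $p'$ for cost $c'$.

(iii) $c^\dagger=\hat c$. Suppose first that $\bar c<c^\dagger$. Then $A(1)=0$, and $H$ is atomless by (i). So $D(P)$ is arbitrarily small with positive probability. This contradicts $v_nD(P)\ge U_F(C)\ge U_F(\bar c)>0$. Suppose next that $c^\dagger<\hat c$. Then $D$ vanishes just above $c^\dagger$ while $F$ does not, so $A(1)=0$ and $P\le c^\dagger$ almost surely. Since $\Pr[C>c^\dagger]>0$, this contradicts (i).

*Step 5: its cutoffs and payoffs.* For $v_i\ge\hat c$, set $\tau_i=\bar\tau(v_i)$, so that $\theta_i=\hat c$. For $v_i<\hat c$, set
$$\theta_i=\sup\{c<\hat c:\min\mathcal M(c)\le v_i\},\qquad u_i=H(v_i).$$
The set is nonempty. Indeed, $P\ge0$ almost surely, so $D(0)=F(0)A(0)$, whereas $D(p)\le(F(0)-f_1)A(0)$ for $p>v_1$. Very negative costs therefore prefer $0$ to every price above $v_1$.

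For $v_i<\hat c$ we have $\theta_i\le v_i$. By (ii), costs below $\theta_i$ have all their maximizers at or below $v_i$, and costs in $(\theta_i,\hat c)$ have none there. With (i), this gives $G(\theta_i-)\le u_i\le G(\theta_i)$. By upper semicontinuity, $\mathcal M(\theta_i)$ contains a price at most $v_i$, so $\theta_i<v_i$. Thus the $\tau_i$ are nondecreasing and lie in $\Gamma_{v_i}$, and prices behave as stated in (b).

Take $c<\hat c$ that is neither an atom of $G$ nor one of the $\theta_i$, and take $p\in\mathcal M(c)$. By (i) and (ii), $H(p-)=G(c)$ and $F(p)=Q_F(c)$. This gives the statement in (c), with $p_F(c)=p$. Moreover, $-D(p)$ is a subgradient of $U_F$ at $c$, and $U_F(\hat c)=0$. Integration gives
$$U_F(c)=\sum_if_i(\varphi_i-a(c))^+.$$

We verify (1). If $v_i\ge\hat c$, then $\varphi_j=a(\hat c)=x_i$ for all $j\ge i$, so $S_i=0$. If $v_i<\hat c$, then $D(v_i)=F(v_i)A(u_i)$, and so
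$$S_i=U_F(\theta_i)-(v_i-\theta_i)D(v_i)\ge0.$$

Suppose $S_i>0$. Then $v_i\notin\mathcal M(\theta_i)$. Let $p$ be the largest element of $\mathcal M(\theta_i)$ below $v_i$. By (i), (ii) and the definition of $\theta_i$, almost no seller posts a price in $[p,v_i]$. Since $p$ is better than $v_i$ for cost $\theta_i$, we must have $F(p)>F(v_i)$. So $i>1$ and $p\le v_{i-1}$, which gives $\theta_{i-1}=\theta_i$ and $u_{i-1}=u_i$. Hence (1) holds, and these are the cutoffs of part (a).

It remains to compute welfare. By (i) and (ii), if any of the $N$ sellers a buyer sees has cost below $\hat c$, then almost surely a cheapest one has the lowest price. There are three cases.

- If $v_i<\hat c$, the sellers who post at most $v_i$ form the cheapest fraction $u_i$ of the cost distribution.
- If $v_i=\hat c$, the same holds apart from sellers of cost $v_i$, whose sales create no surplus.
- If $v_i>\hat c$, all costs and prices are at most $\hat c$. The buyer always buys from a cheapest seller, and $u_i=1$.

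In each case, given $N$, welfare per unit mass is $\int_0^{u_i}(v_i-G^{-1}(r))N(1-r)^{N-1}dr$. Averaging over $N$ gives $\mathsf{SW}(\mu_F)$. ∎

**Proof of Lemma 2.** If $d\to e$, Lemma 1(b) gives $\ell_{\tau_e}(v_d)\ge x_d>x_e=\ell_{\tau_e}(v_e)$, so $v_d>v_e$. Equation (2) rearranges to $q_lx_l=q_{l-1}x_{l-1}+\mu_l\varphi_l$. Since $x_0=\varphi_0$, this gives (3). Thus the cutoffs of the chain are nondecreasing in value and make every slack zero. They are the solution of (1). ∎

**Proof of Lemma 3.** If $e$ is a root, add a market with mass $w$ at $v_e$ alone, and take $b=x_e$.

Otherwise, consider the markets of level above $x_e$, in increasing order of level. Select them one by one until their sizes $q$ and levels $x$ satisfy
$$\sum q(x-x_e)=w(x_e-\varphi_e).$$
If necessary, split the last market into two proportional copies and select only one. The hypothesis ensures that this total is reached. Let $b$ be the last level selected.

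Append $e$ to every selected chain. By (2), the total mass added is $w$. For $t\le x_e$, the capacity changes by
$$-\sum q(x-x_e)+w(x_e-t)=w(\varphi_e-t).$$
For $t\ge b$ it does not change. No market has a level in $(x_e,b)$ afterwards, so $K'$ is affine on $[x_e,b]$. ∎

**Proof of Lemma 4.** Start from the empty family and add the points from last to first. By (4) and the hypothesis, when point $i$ is added we have
$$K(x_i)\ge\sum_{j>i}\mu_j(\varphi_j-x_i)\ge\mu_i(x_i-\varphi_i).$$
So Lemma 3 applies at every step. ∎

**Proof of Corollary 1.** In each part it suffices to treat one segment. Part (a) follows from (1) and Lemma 4.

For (b), the new cutoffs are still nondecreasing in value. Every $\varphi_j$ weakly rises, and every $x_i$ weakly falls by Lemma 1(b). The slacks stay nonnegative, so Lemma 4 applies.

For (c), the set of points does not depend on the number of sellers. At a root, the slack is nonnegative for any number of sellers. At any other point $u_i<1$, and with $k+1$ sellers the condition $S_i\ge0$ reads
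$$\sum_{j\ge i}f_j\int_{\theta_i}^{\theta_j}\Big(\frac{1-G(c)}{1-u_i}\Big)^{k}dc\ \ge\ F(v_i)(v_i-\theta_i).$$
The ratio is at most $1$, so the inequality remains true with exponent $k-1$. Apply Lemma 4 with $k$ sellers. ∎

## C Missing Proofs in Section 4

**Proof of Theorem 4.** By Lemma 2, an arc $d\to e$ has $d>e$ in our numbering.

*(1 ⇒ 2).* An extremal market satisfies (5) with flow $q_{l-1}$ on its arc $e_{l-1}\to e_l$. Sum these solutions over the markets given by Corollary 1(a).

*(2 ⇒ 1).* Let $s_e\ge0$ be the right side minus the left side of the inequality in (5). Then $(\mu,y,s)$ is a nonnegative solution of a homogeneous linear system, and $\sum_es_e=\sum_e\mu_e$. An extremal market gives a solution of the same system, with $s$ positive only at its last point.

Call $e$ *active* if $\mu_e+\sum_dy_{de}>0$. An active root has $\mu_e>0$, since no arc enters it. By the equation in (5), any other active point has both $\mu_e>0$ and some $y_{de}>0$. By the inequality in (5), that $d$ is also active.

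If $\mu\ne0$, pick a point with $s_e>0$. It is active. Follow arcs of positive flow backwards until a root is reached. This gives a chain whose solution is supported on positive coordinates of $(\mu,y,s)$. Subtract the largest multiple of that solution that keeps all coordinates nonnegative, and repeat.

Each round makes one more coordinate zero, so $\mu$ is exhausted after $O(J^2)$ rounds. The multiples solve a triangular linear system whose coefficients come from (2). For rational data they therefore have polynomial bit length.

*(1 ⇒ 3).* By Corollary 1(a) and linearity, we may assume that $\mu$ is the outcome of one extremal market. Let $q$ and $x$ be the size and level of the part of its chain that lies in $\{e,\dots,J\}$. Put $\Psi_e(t)=q(x-t)^+$, or $\Psi_e=0$ if that part is empty. Then
$$\Psi_e(t)\le\Psi_{e+1}(t)+\mu_e(\varphi_e-t)\mathbf 1\{t\le x_e\}.$$
This is an equality if $e$ is not on the chain. If $e$ is on the chain, it is an equality for $t\le x_e$ by (3), and the left side is zero for $t>x_e$.

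Each $\Psi_{e+1}$ is convex, so $\mathbb E\Psi_{e+1}(T_e)\le\mathbb E\Psi_{e+1}(T_{e+1})$ for $e<J$. Also $\Psi_{J+1}=0$. Substitute $t=T_e$, take expectations and sum over $e$. This shows that the left side of (6) is at least $\mathbb E\Psi_1(T_1)\ge0$.

*(3 ⇒ 1).* Add the points in the order $J,J-1,\dots,1$ using Lemma 3. For a point of mass zero, do nothing and take $b=x_e$. Let $K_e$ be the capacity after $e$ is added, with $K_{J+1}=0$.

We claim that, as long as the procedure succeeds, for every $t$ there is a finitely valued martingale $T_e,\dots,T_J$ with mean $t$ such that
$$K_e(t)=\sum_{d\ge e}\mu_d\,\mathbb E\big[(\varphi_d-T_d)\mathbf 1\{T_d\le x_d\}\big].$$
We use downward induction on $e$. If $t\notin(x_e,b)$, put $T_e=t$ and continue with the martingale for $K_{e+1}(t)$. If $t\in(x_e,b)$, let $T_e$ take the values $x_e$ and $b$ with mean $t$, and continue from each value as in the first case. The identity holds because $K_e$ is affine on $[x_e,b]$.

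Suppose the procedure first fails at $e$. Then
$$K_{e+1}(x_e)+\mu_e(\varphi_e-x_e)<0.$$
Put $T_1=\dots=T_e=x_e$ and continue with the martingale for $K_{e+1}(x_e)$. The terms of (6) with $d\ge e$ have a negative sum. Those with $d<e$ are nonpositive, because $\varphi_d\le\varphi_e\le x_e$. This contradicts (6). So the procedure succeeds, and $\mu$ is achievable. ∎

## D Missing Proofs in Section 5

**Proof of Theorem 5.** The second statement implies the first by Theorem 4. For the converse, take one segment and list its points in increasing order of value. The slacks of this list are nonnegative. We move its mass to $E^\circ$ in two steps.

*Cutoffs between atoms.* Put $c_{m+1}=\infty$ and fix $j$. The entries with $c_j<\theta<c_{j+1}$ are consecutive, and all have $u=G(c_j)$. Keeping $u$ fixed, we may move the $\theta$ of such an entry anywhere in $[c_j,\min\{v,c_{j+1}\}]$. This changes neither its level nor its welfare. On this interval, its virtual value and its contribution to each $U_\mu(c_l)$ are affine functions of $\theta$ that do not depend on $v$.

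Move an upper portion of these entries to their right endpoints and the rest to $c_j$. By continuity, we can choose the portion so that $\sum_e\mu_e\theta_e$ is unchanged, splitting one entry in two if necessary. All profits $U_\mu(c_l)$ and the welfare are preserved, and the cutoffs remain nondecreasing.

The slacks remain nonnegative. Splitting an entry preserves this property because $\varphi\le x$. The move then leaves all levels unchanged and weakly increases every suffix sum of $\mu_e\varphi_e$. Indeed, the total is unchanged, and a suffix either contains no lowered entry or contains all raised entries. After we do this for every $j$, the outcome is achievable by Lemma 4.

*Cutoffs at atoms or below $c_1$.* Apply Corollary 1(b) with $\rho(\theta,u)=(\theta',G(\theta'))$, where $\theta'=\max\{\theta,c_1\}$. A cost coordinate changes only if it is below $c_1$, and it then rises to at most $c_1$. So no $U_\mu(c_l)$ changes, and welfare weakly rises. Every point now lies in $E^\circ$.

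Seller surplus is determined by the $U_\mu(c_l)$, so buyer surplus has weakly risen. Summing over segments and applying Theorem 4 proves the equivalence.

For $\beta\ge0$, it follows that we may maximize over $\mathcal P(E^\circ)$. This is a linear program with $O(n^2m^2)$ variables. Since $A$ is a polynomial of degree less than $k$ with rational coefficients, the program has rational coefficients of polynomial length. Theorem 4 turns an optimal solution into a segmentation in polynomial time. ∎

**Proof of Theorem 6.** Let $\rho(\tau)$ be the least type that is at least $\max\{\tau,(0,0)\}$ and whose coordinates sum to a multiple of $\varepsilon/k$. Let $E_\varepsilon$ consist of all points $(v,\min\{\rho(\tau),\bar\tau(v)\})$. The coordinates of $\bar\tau(v)$ sum to at most $2$, so $|E_\varepsilon|=O(nk/\varepsilon)$. The first claim follows from Theorem 4.

For the second, apply Corollary 1(b) to an achievable outcome. Raising a cutoff to $(0,0)$ changes no surplus. After that, $\theta$ and $u$ each rise by at most $\varepsilon/k$. A unit mass contributes
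$$\int_0^\theta kG(c)A(G(c))\,dc$$
to seller surplus, and the integrand is at most $1$ because $Nu(1-u)^{N-1}\le1$. Its contribution to welfare is an integral up to $u$ with integrand in $[0,k]$. So $\mathsf{SS}$ and $\mathsf{SW}$ each rise by an amount in $[0,\varepsilon]$, and their difference changes by at most $\varepsilon$. ∎

**Proof of Proposition 2.** We use (5). Here $a(\theta)=\theta/2$ on $[0,1]$. No arc enters a point of value $1$, so those buyers are all at their root, which has level $\frac12$. They contribute $\frac14$ to seller surplus and $\frac38$ to welfare, and they can send a total flow of at most $\frac12$.

Points of value $\frac12$ and rank $0$ have level $\frac12$. They can receive no flow from that root and so carry no mass. A unit mass at the other points of value $\frac12$ behaves as follows.

| Cutoff | Required inflow | Seller surplus | Welfare |
|---|---|---|---|
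| $(\theta,\frac12)$, $0\le\theta\le\frac12$ | $1-2\theta$ | $\theta/2$ | $\frac38$ |
| $(0,u)$, $0<u\le\frac12$ | $s=\frac{1-u}{u}\ge1$ | $0$ | $\frac12\big(1-(\frac s{1+s})^2\big)$ |

The first row is affine in $\theta$. We may therefore replace its mass by mass at the root $\theta=\frac12$ and at $\theta=0$, and the latter point belongs to the second row.

If the second row then has mass $M$, seller surplus is $\frac38-\frac M4$. The function $(s/(1+s))^2$ is increasing and concave for $s\ge1$. So welfare is least when all of this mass has $s=1/(2M)$. This gives
$$\tfrac38+\tfrac38\big(\tfrac12-M\big)+\tfrac M2\big(1-(1+2M)^{-2}\big),$$
which is the stated expression. It is strictly convex in $M$ on $(0,\frac12]$. ∎

## E Missing Proofs in Section 6

**Proof of Theorem 7(a).** Write $U^*=U_{F^*}$, $Q^*=Q_{F^*}$, $U=\sum_dU_{F_d}$ and $Q=\sum_dQ_{F_d}$. Let $\hat c$ be the smaller of $\bar c$ and the largest value in the support of $F^*$. By Proposition 1, the functions $U$ and $U^*$ are Lipschitz and vanish on $[\hat c,\infty)$, and $U^*>0$ below $\hat c$. Almost everywhere,
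$$U'(c)=-A(G(c))Q(c),\qquad (U^*)'(c)=-A(G(c))Q^*(c).$$

Fix $c<\hat c$ outside the null sets of Proposition 1(c) for $F^*$ and for the segments. Let $p^*=p_{F^*}(c)$. Each segment falls into one of three cases.

- If $F_d$ has no value above $c$, then $F_d(p^*)=0$.
- If $p_{F_d}(c)\le p^*$, then $F_d(p^*)\le Q_{F_d}(c)$.
- If $p_{F_d}(c)>p^*$, then Proposition 1(c) gives
$$F_d(p^*)\le\frac{U_{F_d}(c)}{(p^*-c)A(G(c))}=U_{F_d}(c)\,\frac{Q^*(c)}{U^*(c)}.$$

Since $\sum_dF_d(p^*)=Q^*(c)$, summing gives
$$U^*Q^*\le U^*Q+UQ^*.$$
Multiplying by $A(G(c))$, we obtain
$$-\big(\tfrac12(U^*)^2\big)'\le-(UU^*)'$$
almost everywhere below $\hat c$. Integrating from $c$ to $\hat c$ yields $\frac12U^*(c)^2\le U(c)U^*(c)$. This proves the claim for $c<\hat c$. For $c\ge\hat c$ both profits are zero. ∎

**Proof of Theorem 7(b).** Here $A(1)=0$. Fix $\lambda\in(0,\frac12)$ and an integer $L\ge1$. Choose $\kappa>1$ so large that $R=\kappa/(\kappa-1)$ satisfies $\lambda R<1-\lambda$. All limits below are taken as $\eta\downarrow0$ with these parameters fixed, and $\sim$ means that the ratio tends to $1$.

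*The costs.* The possible costs are $\gamma_j=\eta^{2j}$ for $0\le j\le L$, and $\gamma_{L+1}=0$. Define $G$ by
$$G(\gamma_0)=1,\qquad A(G(\gamma_j))=\eta^{L+2-j}\quad(1\le j\le L+1).$$
This is possible for small $\eta$ because $A$ is continuous and strictly decreasing to $0$. We have $G(0)\to1$. Writing $h_j=\eta^{L+1+j}$, we also have $a(\gamma_j)\sim h_j$ for $j\le L$.

*The points.* Let $e_0$ be the root of value $1$, so $x_0=\varphi_0\sim h_0$. For $1\le j\le L$, use the value $\kappa\gamma_j$, which lies in $(\gamma_j,\gamma_{j-1})$ for small $\eta$. Consider three points with this value.

| Point | Cutoff | Virtual value | Level |
|---|---|---|---|
| $e_j$ | $(\gamma_j,G(\gamma_{j+1}))$ | $\sim h_j$ | $x_j\sim\kappa h_j$ |
| $e_j^-$ | $(\gamma_{j+1},G(\gamma_{j+1}))$ | $o(h_j)$ | $x_j$ |
| $e_j^+$ (root) | $(\kappa\gamma_j,G(\gamma_j))$ | $\sim h_j$ | $\sim h_j$ |

All these virtual values are nonnegative.

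*The aggregate market.* For small $\eta$, the sequence $e_0\to e_1\to\dots\to e_L$ is a chain. Let $F^*$ be its extremal market, with masses $\mu_j$ and partial sizes $q_j$ as in Definition 1. Scale it so that $q_0x_0=1$, which does not affect ratios of profits.

Equation (2) gives $q_j(x_j-\varphi_j)=q_{j-1}(x_{j-1}-\varphi_j)$. By induction and (3),
$$q_jx_j\to R^j,\qquad \mu_jh_j\to R^j-R^{j-1}=R^j/\kappa\quad(j\ge1).$$
In particular, $U_{F^*}(0)=q_Lx_L\to R^L$.

*The segmentation.* Define
$$\nu_j=\mu_0\delta_{e_0}+\sum_{i=1}^j\mu_i\big(\lambda\delta_{e_i^-}+(1-\lambda)\delta_{e_i^+}\big).$$
Its total mass is $q_j$, and
$$\int\varphi\,d\nu_j\to\lambda+(1-\lambda)R^j.$$

We show by induction that, for small $\eta$, each $\nu_j$ is the outcome of a family of extremal markets. This is clear for $\nu_0$. Every cutoff in $\nu_{j-1}$ is at least that of $e_j^-$. By (4), the capacity of the family for $\nu_{j-1}$ satisfies
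$$K(x_j)\ge\int\varphi\,d\nu_{j-1}-q_{j-1}x_j\ \to\ \lambda+(1-\lambda)R^{j-1},$$
where we used $x_j/x_{j-1}\to0$. Adding mass $\lambda\mu_j$ at $e_j^-$ requires capacity
$$\lambda\mu_j\big(x_j-\varphi_{e_j^-}\big)\ \to\ \lambda R^j<(1-\lambda)R^{j-1}.$$
So Lemma 3 applies for small $\eta$. We then add the mass at the root $e_j^+$ as a separate segment. This completes the induction.

Thus $\nu_L$ is the outcome of a segmentation of $F^*$. The ranks of $e_j^-$ and $e_j^+$ are at least the rank of $e_j$, so welfare does not fall.

Finally, $\mathsf{SS}(\nu_L)\le kU_{\nu_L}(0)$ and $\mathsf{SS}^*\ge kG(0)U_{F^*}(0)>0$. Therefore
$$\limsup_{\eta\downarrow0}\frac{\mathsf{SS}(\nu_L)}{\mathsf{SS}^*}\le1-\lambda+\lambda R^{-L}.$$
Choose $\lambda$ close to $\frac12$, then $\kappa$, then $L$ large, and then $\eta$ small. The ratio is then at most $\frac12+\varepsilon$. ∎
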